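\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\newcommand{\xs}{x^{\star}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Direct Acceleration of SAGA without a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SSNM, or SAGA with Sampled Negative Momentum, minimizes a strongly convex composite finite sum with $\mathcal{O}((n+\sqrt{\kappa n})\log(1/\epsilon))$ oracle calls. Its known analysis isolates the error of the gradient estimator and controls it through Young's inequality, a variance bound and co-coercivity. We give a short proof of the same theorem, with the same Lyapunov function, parameters and constants, that uses none of these three tools. We split each component function at its stored point, after which the expected progress of an iteration is bounded by the optimal value of the proximal subproblem. The sampling noise is handled by evaluating one tangent at one auxiliary point.
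\end{abstract}

\section{Introduction}

The subject of this paper is the composite finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\Big\{F(x)\triangleq f(x)+h(x)\Big\},\qquad f(x)\triangleq\frac1n\sum_{j=1}^n f_j(x),
\end{equation}
in which the components $f_j$ are convex and $L$-smooth, and the regularizer $h$ is $\mu$-strongly convex but need not be differentiable. We write $F_j\triangleq f_j+h$ and $\kappa\triangleq L/\mu$.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs, apart from the definitions of convexity and smoothness.}
\vspace{6pt}
\begin{tabular}{|l|c|c|}
\hline
 & Zhou~\citep{ssnm} & This paper\\
\hline
Co-coercivity \citep[Theorem 2.1.5]{nesterov} & yes & no\\
Variance bound for the gradient estimator & yes & no\\
Young's inequality with a tuned weight & yes & no\\
Separate recursion for the linear part of the Lyapunov function & yes & no\\
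\hline
The mean minimizes the mean squared distance & yes & yes\\
Strong convexity of the proximal subproblem & yes & yes\\
\hline
\end{tabular}
\label{table:comp}
\end{table}

The variance reduced methods SVRG~\citep{svrg} and SAGA~\citep{saga} solve strongly convex finite sums to accuracy $\epsilon$ with $\mathcal{O}((n+\kappa)\log(1/\epsilon))$ oracle calls.\footnote{An oracle call evaluates one gradient $\nabla f_j$ or the proximal operator of $h$.} Katyusha~\citep{katyusha} and MiG~\citep{mig} lower this to $\mathcal{O}((n+\sqrt{\kappa n})\log(1/\epsilon))$ by pulling the query point of SVRG towards its snapshot, a device known as negative momentum. Zhou~\citep{ssnm} obtained the same complexity for SAGA by pulling the query point towards a sampled entry of the table. The resulting method is SSNM, and its convergence guarantee \citep[Theorem 1]{ssnm} is the result that we prove again.

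The original proof follows those of Katyusha and MiG. It breaks a convexity inequality into four inner products, bounds the error of the gradient estimator by its variance, and cancels the variance against the momentum term. We know of no simpler proof of this theorem in the literature. Wang and Zhang~\citep{wang} extend SSNM to components with different condition numbers, and their proof takes the same route. Other work concerns different algorithms. Simplified analyses exist for a loopless form of Katyusha~\citep{loopless}, for Point-SAGA~\citep{condat}, which needs the proximal operators of the components, and for SAGA without acceleration~\citep{zhu}. Driggs et al.~\citep{driggs} accelerate SAGA through bounds on the mean squared error of the estimator, with a worse dependence on $n$. Zhou et al.~\citep{shift} use co-coercivity of a shifted objective to design another accelerated SAGA for unconstrained smooth problems.

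Our proof builds on several known ideas. The Lyapunov function comes from~\citep{saga,ssnm}, and the constraint on the parameters from~\citep{mig,ssnm}. Bounding the new function value by the value of the proximal subproblem is the classical argument for deterministic accelerated methods~\citep{auslender,tseng}. Reading a control variate as an affine perturbation of the components is familiar from the relation between SVRG and DANE~\citep{konecny}, and subtracting a tangent from each component is also the starting point of~\citep{shift}, where the tangent is taken at the solution.

This paper adds two observations, whose effect is shown in Table~\ref{table:comp}:
\begin{itemize}
\item One splitting of the terms of the Lyapunov function, made at the current table entries, accounts at once for the control variate, the regularizer and the linear terms at the solution.
\item After this splitting, the deterministic argument applies to SSNM as soon as the sampled table entry is displaced to an auxiliary point (Lemma~\ref{lem:smooth}). No norm of a gradient appears in the proof.
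\end{itemize}

\section{Preliminaries}

Let $\norm{\cdot}$ be the Euclidean norm. A differentiable function $g$ is convex and $L$-smooth if
\begin{equation}\label{smooth}
0\le g(u)-g(v)-\innr{\nabla g(v),u-v}\le\frac L2\norm{u-v}^2\qquad\text{for all }u,v\in\R^d.
\end{equation}
A proper closed convex function $g$ is $\mu$-strongly convex if
\begin{equation}\label{strong}
g(u)\ge g(v)+\innr{s,u-v}+\frac\mu2\norm{u-v}^2\qquad\text{for all }u,v\in\R^d\text{ and }s\in\partial g(v).
\end{equation}

\begin{assumption}[Strongly Convex]\label{assump}
The functions $f_1,\dots,f_n:\R^d\to\R$ are convex and $L$-smooth, and $h:\R^d\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, where $L,\mu>0$.
\end{assumption}

Problem~\eqref{prob} then has a unique solution $\xs$, and $-\nabla f(\xs)\in\partial h(\xs)$. The vectors $s_j\triangleq\nabla f_j(\xs)-\nabla f(\xs)$ therefore belong to $\partial F_j(\xs)$, and they sum to zero. We set
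\[
D_j(u)\triangleq F_j(u)-F_j(\xs)-\innr{s_j,u-\xs},
\]
so that
\begin{equation}\label{D}
D_j\ge0,\qquad D_j(\xs)=0,\qquad \frac1n\sum_{j=1}^nD_j=F-F(\xs).
\end{equation}

\section{The Accelerated Variant of SAGA}

\begin{algorithm}[t]
\caption{SSNM~\citep{ssnm}}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\R^d$, number of iterations $K$, learning rate $\eta>0$.
\STATE Set $\tau=\frac{n\eta\mu}{1+\eta\mu}$ and $\phi^1_j=x_1$ for all $j$.
\FOR{$k=1,\dots,K$}
\STATE Draw $i_k$ and $I_k$ independently and uniformly from $\{1,\dots,n\}$.
\STATE $\widetilde\nabla_k=\nabla f_{i_k}(y^k_{i_k})-\nabla f_{i_k}(\phi^k_{i_k})+\frac1n\sum_{j=1}^n\nabla f_j(\phi^k_j)$, where $y^k_j\triangleq\tau x_k+(1-\tau)\phi^k_j$.
\STATE $x_{k+1}=\arg\min_u\big\{h(u)+\innr{\widetilde\nabla_k,u}+\frac1{2\eta}\norm{u-x_k}^2\big\}$.
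\STATE $\phi^{k+1}_{I_k}=\tau x_{k+1}+(1-\tau)\phi^k_{I_k}$, and $\phi^{k+1}_j=\phi^k_j$ for $j\ne I_k$.
\ENDFOR
\ENSURE $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} recalls SSNM. Two of its features matter for the analysis:
\begin{itemize}
\item \textit{Two samples.} Given the past, $x_{k+1}$ is a function of $i_k$ alone. It is thus independent of the index $I_k$ of the entry that moves.
\item \textit{One constraint on the parameters.} All that we need is
\begin{equation}\label{param}
0<\tau<1\qquad\text{and}\qquad L\tau+\frac{L\tau}{1-\tau}\le\frac1\eta .
\end{equation}
The learning rate prescribed in~\citep{ssnm} is
\begin{equation}\label{eta}
\eta=\min\Big\{\frac1{\sqrt{3\mu nL}},\ \frac1{2\mu n}\Big\},
\end{equation}
where the first term attains the minimum exactly when $n/\kappa\le3/4$. For this choice $\tau<n\eta\mu\le\frac12$ and $L\eta\tau<n\mu L\eta^2\le\frac13$, and so~\eqref{param} holds.
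\end{itemize}

\section{Theory}\label{sec:theory}

We first bound the smooth part of the new table entry, and then state and prove the theorem. Fix an iteration $k$, let $\E_k$ be the expectation over $(i_k,I_k)$ given the past, and abbreviate
\[
i=i_k,\quad I=I_k,\quad x=x_k,\quad x^+=x_{k+1},\quad \phi_j=\phi^k_j,\quad y_j=y^k_j,\quad z=\tau x^++(1-\tau)\phi_I .
\]
Let $B_j$ be $f_j$ minus its tangent at $\phi_j$, and let $\ell_j$ be the tangent of $B_j$ at $y_j$:
\[
B_j(u)\triangleq f_j(u)-f_j(\phi_j)-\innr{\nabla f_j(\phi_j),u-\phi_j},\qquad
\ell_j(u)\triangleq B_j(y_j)+\innr{\nabla B_j(y_j),u-y_j}.
\]
Both $f_j$ and $B_j$ satisfy~\eqref{smooth}, since they differ by an affine function. Hence, for all $u$,
\begin{equation}\label{sandwich}
\ell_j(u)\le B_j(u)\le\frac L2\norm{u-\phi_j}^2\qquad\text{and}\qquad B_j(u)\le\ell_j(u)+\frac L2\norm{u-y_j}^2 .
\end{equation}

\begin{lemma}[Smooth Part]\label{lem:smooth}
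Under Assumption~\ref{assump} and~\eqref{param},
\[
\E_k\big[B_I(z)\big]\le\tau\,\E_k\Big[\ell_i(x^+)+\frac1{2\eta}\norm{x^+-x}^2\Big].
\]
\end{lemma}

\begin{proof}
Let $\bar x=\E_k[x^+]$ and $w=\phi_i+\frac{\tau}{1-\tau}(\bar x-x^+)$, so that $\tau\bar x+(1-\tau)\phi_i=\tau x^++(1-\tau)w$. Then
\[
\begin{aligned}
\E_k\big[\ell_I(z)\big]
&\overset{(a)}{=}\E_k\big[\ell_i\big(\tau\bar x+(1-\tau)\phi_i\big)\big]
=\E_k\big[\tau\ell_i(x^+)+(1-\tau)\ell_i(w)\big]\\
&\overset{(b)}{\le}\tau\,\E_k\Big[\ell_i(x^+)+\frac{L\tau}{2(1-\tau)}\norm{x^+-\bar x}^2\Big]
\overset{(c)}{\le}\tau\,\E_k\Big[\ell_i(x^+)+\frac{L\tau}{2(1-\tau)}\norm{x^+-x}^2\Big].
\end{aligned}
\]
Both sides of $(a)$ equal $\frac1n\sum_j\ell_j(\tau\bar x+(1-\tau)\phi_j)$, because each $\ell_j$ is affine and $I$ is independent of $x^+$. Step $(b)$ is $\ell_i(w)\le\frac L2\norm{w-\phi_i}^2$ from~\eqref{sandwich}, and $(c)$ holds because the mean minimizes the mean squared distance. Since $z-y_I=\tau(x^+-x)$, \eqref{sandwich} also gives $B_I(z)\le\ell_I(z)+\frac{L\tau^2}2\norm{x^+-x}^2$. The claim now follows from~\eqref{param}.
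\end{proof}

We can now state the main theorem of~\citep{ssnm}.

\begin{theorem}\label{thm}
Let Assumption~\ref{assump} hold, and define the Lyapunov function
\[
T^k\triangleq\frac1{n\eta\mu}\Big(\frac1n\sum_{j=1}^nF_j(\phi^k_j)-F(\xs)-\frac1n\sum_{j=1}^n\innr{s_j,\phi^k_j-\xs}\Big)+\frac1{2\eta n}\norm{x_k-\xs}^2 .
\]
For every learning rate that satisfies~\eqref{param}, and in particular for~\eqref{eta}, each iteration of Algorithm~\ref{alg} obeys
\[
\E_k\big[T^{k+1}\big]\le(1+\eta\mu)^{-1}\,T^k .
\]
With $C\triangleq\frac2\mu\big(F(x_1)-F(\xs)\big)+\norm{x_1-\xs}^2$, the output satisfies the following bounds.

\textup{(I) (Ill-conditioned case).} If $\frac n\kappa\le\frac34$ and $\eta=\frac1{\sqrt{3\mu nL}}$, then
\[
\E\big[\norm{x_{K+1}-\xs}^2\big]\le\Big(1+\frac1{\sqrt{3n\kappa}}\Big)^{-K}C,
\]
and $\mathcal{O}(\sqrt{\kappa n}\log(1/\epsilon))$ oracle calls bring the expected squared distance down to $\epsilon$.

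\textup{(II) (Well-conditioned case).} If $\frac n\kappa>\frac34$ and $\eta=\frac1{2\mu n}$, then
\[
\E\big[\norm{x_{K+1}-\xs}^2\big]\le\Big(1+\frac1{2n}\Big)^{-K}C,
\]
and $\mathcal{O}(n\log(1/\epsilon))$ oracle calls suffice. In both counts $C$ is treated as a finite constant.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm}}

Put $\Delta_k=\frac1n\sum_jD_j(\phi^k_j)$ and $P_k=\norm{x_k-\xs}^2$, so that $n\eta\mu\,T^k=\Delta_k+\frac\mu2P_k$. For the contraction we may assume $T^k<\infty$, and then every value that occurs below is finite.

Split $D_j=B_j+H_j$, and let $H=\frac1n\sum_jH_j$. The function $f_j$ cancels in $D_j-B_j$, which leaves
\[
H_j(u)=h(u)+\innr{\nabla f_j(\phi_j)-s_j,\,u}+\text{const}.
\]
The $s_j$ sum to zero and $\ell_i$ has slope $\nabla f_i(y_i)-\nabla f_i(\phi_i)$. Therefore
\[
Q(u)\triangleq\ell_i(u)+H(u)+\frac1{2\eta}\norm{u-x}^2
\]
is, up to an additive constant, the function that $x^+$ minimizes in Algorithm~\ref{alg}.

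Each $H_j$ is convex, $H_j(\phi_j)=D_j(\phi_j)$, and $I$ is independent of $x^+$. This gives $\E_k[H_I(z)]\le\tau\,\E_k[H(x^+)]+(1-\tau)\Delta_k$, and adding Lemma~\ref{lem:smooth} yields
\begin{equation}\label{entry}
\E_k\big[D_I(z)\big]\le(1-\tau)\Delta_k+\tau\,\E_k\big[Q(x^+)\big].
\end{equation}
Next, $Q$ is $(\mu+\frac1\eta)$-strongly convex and $0\in\partial Q(x^+)$, so by~\eqref{strong}
\begin{equation}\label{value}
\E_k\Big[Q(x^+)+\frac{1+\eta\mu}{2\eta}P_{k+1}\Big]\le\E_k\big[Q(\xs)\big]\le\frac1{2\eta}P_k .
\end{equation}
The last step uses $\ell_j\le B_j$, which gives $\E_k[\ell_i(\xs)]+H(\xs)\le\frac1n\sum_jD_j(\xs)=0$.

Let $\rho=(1+\eta\mu)^{-1}$, and note that $\frac\tau n=1-\rho=\eta\mu\rho$. The iteration replaces the single entry $\phi_I$ by $z$, so \eqref{entry} and~\eqref{value} give
\[
\begin{aligned}
\E_k[\Delta_{k+1}]=\Big(1-\frac1n\Big)\Delta_k+\frac1n\E_k\big[D_I(z)\big]
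&\le\rho\Delta_k+\eta\mu\rho\,\E_k\big[Q(x^+)\big]\\
&\le\rho\Big(\Delta_k+\frac\mu2P_k\Big)-\frac\mu2\E_k[P_{k+1}].
\end{aligned}
\]
This is the contraction.

By~\eqref{D}, $\Delta_{K+1}\ge0$ and $\Delta_1=F(x_1)-F(\xs)$. Iterating the contraction thus gives $\E[P_{K+1}]\le\rho^KC$. The bounds in (I) and (II) are the two cases $\eta\mu=\frac1{\sqrt{3n\kappa}}$ and $\eta\mu=\frac1{2n}$ of~\eqref{eta}. Accuracy $\epsilon$ is reached after $\mathcal{O}(\frac1{\eta\mu}\log(1/\epsilon))$ iterations. Each costs $\mathcal{O}(1)$ oracle calls if the average of the stored gradients is maintained, and initializing that average costs $n\le\frac1{2\eta\mu}$ calls. \qed

\subsection{Two subtle points in the statement}

Theorem~\ref{thm} spells out two conventions that are implicit in~\citep{ssnm}. Neither narrows the result.

The first concerns the learning rate. In~\citep{ssnm} the choice~\eqref{eta} is part of the algorithm, and the proof there imposes the same constraint~\eqref{param}.

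The second concerns the subgradient of $h$ at $\xs$ that enters $T^k$. It is left unspecified in~\citep{ssnm}, but the proof there uses that the resulting subgradients of the $F_j$ sum to zero, which forces the choice $-\nabla f(\xs)$. For other choices the contraction can fail. Take $n=d=1$, $f=0$ and $x_1=1$, and let $h(u)=\frac\mu2u^2$ for $u\ge0$ and $h(u)=+\infty$ otherwise. Every $-M\le0$ is a subgradient at $\xs=0$, and using it adds $M\phi^k_1/(\eta\mu)$ to $T^k$. The first iteration moves the table entry from $1$ to $(1+\tau)\rho>\rho$, which violates the contraction when $M$ is large.

\section{Some insights about the auxiliary point}

This section is not needed for the proof. When $n=1$ there is no randomness, so $\bar x=x^+$ and $w=\phi_i$, and Section~\ref{sec:theory} reduces to the deterministic argument of~\citep{auslender,tseng}. When $n>1$, the new entry is measured by the tangent $\ell_I$, whereas $x^+$ was computed from the tangent $\ell_i$. Passing from $I$ to $i$ replaces $x^+$ by its mean. To recover $x^+$, we move the difference $\bar x-x^+$ into the other end of the convex combination, which displaces $\phi_i$ to $w$. The displacement costs only a second order term, because $B_i$ is minimized at $\phi_i$. Negative momentum is what makes this possible: the point that carries the weight $1-\tau$ is also the point at which the control variate is computed.

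One can also see why the two proofs arrive at the same constraint~\eqref{param}. The inequality $\ell_j(u)\le\frac L2\norm{u-\phi_j}^2$ is tightest at $u=\phi_j+\frac1L\nabla B_j(y_j)$, where it becomes the co-coercivity inequality
\[
\frac1{2L}\norm{\nabla f_j(y_j)-\nabla f_j(\phi_j)}^2\le f_j(\phi_j)-f_j(y_j)-\innr{\nabla f_j(y_j),\phi_j-y_j}.
\]
The original proof starts from this form, derives a variance bound from it, and returns from gradients to distances by Young's inequality. It must then cancel the right-hand side above against terms produced elsewhere. Evaluating at $u=w$ avoids the passage to gradients and back, so that there is no weight to tune and nothing to cancel.

\section{Conclusions}

We have proved the convergence theorem of SSNM, with its original Lyapunov function and constants, directly from the definitions of smoothness and strong convexity. Once each component is split at its stored point, the contraction follows from a lower bound~\eqref{entry} and an upper bound~\eqref{value} on the expected optimal value of the proximal subproblem.

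\end{document}
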